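\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Note on the Cost of Symmetry in Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A caching code is symmetric if its joint entropies are unchanged when the $K$ users and the $N$ files are relabeled. Space sharing makes any code symmetric, but multiplies the number $F$ of packets per file by $N!K!$. The necessity of this cost is investigated for $N\geq K$. Given an integer $s\geq1$, a linear code of rate $s<R\leq K$ whose caches do not mix files is made exactly symmetric, at the same rate, using additional memory $2N/s$ and $K^{O(s)}N^4F^2$ packets over a larger field. In contrast, if the placement is linear and its symmetry comes from a linear group action on each file, then an asymptotically tight outer bound holds for any delivery. For $N=K$, a fixed memory ratio and rate $K^\alpha$ with $0<\alpha<1$, the first kind of symmetry allows files of polynomial size, while the second needs $\exp(\Theta(K^{1-\alpha}\log K))$ packets.
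\end{abstract}

\section{Introduction}

In the caching problem of Maddah-Ali and Niesen \cite{MN}, a server with $N$ files fills a cache of size $M$ at each of $K$ users, and later satisfies their requests with one multicast message of rate $R$. To make the computation of outer bounds feasible, Tian \cite{Tian15} introduced symmetric caching codes, whose joint entropies do not change when the users are permuted, and observed that space sharing among permuted copies makes any code symmetric. File permutations were added in \cite{Tian18}, where symmetric solutions were also used to reverse-engineer new codes. The reduction has since become a routine first step; see, {\em e.g.}, \cite{FT,KRJ}.

The reduction leaves $(M,R)$ unchanged, but it multiplies the file size by $K!$, or by $N!K!$ when the files are permuted as well. This is harmless in the three-user system of \cite{Tian15}. In larger systems, however, the number $F$ of packets per file is itself a central concern. The scheme of \cite{MN} needs exponentially many, whereas at any fixed memory ratio the rate $K^\alpha$ is achievable with $F=O(K)$ \cite{STD,AMS}. It is thus natural to ask whether a good code can be both symmetric and short. We are not aware of earlier work on this question. The closest results are the bounds on $F$ in \cite{DSX,CKSB,CHWW}. They concern uncoded placement, and the symmetry assumed there is a much weaker regularity, such as placing all files in the same way.

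In this note we show that the answer depends on whether the symmetry is required only of the entropies, as in \cite{Tian15}, or of the code itself. For linear codes whose caches do not mix files, symmetric entropies can be obtained with a polynomial increase in file size and some additional memory, which can be made a small fraction of the library when the rate is large. The codes obtained from linear codes by space sharing have the stronger property that a group permutes their caches. We show that this property forces about as many packets as the scheme of \cite{MN} uses for the same rate, even when the linear placement is coded across files.

\section{The File Size of Symmetric Caching Codes}
\label{sec:main}

The files $W_0,\ldots,W_{N-1}$ are independent and uniform on $\F_q^F$, and entropy is measured in packets. User $k\in\{0,\ldots,K-1\}$ stores a function $Z_k$ of the files, of at most $MF$ packets. For the demand $d=(d_0,\ldots,d_{K-1})$ the server sends a function $X_d$ of at most $RF$ packets, and $(Z_k,X_d)$ must determine $W_{d_k}$. A pair $(\pi,\tau)\in S_K\times S_N$ relabels the variables as
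\begin{align}
W_n\mapsto W_{\tau(n)},\qquad Z_k\mapsto Z_{\pi(k)},\qquad X_d\mapsto X_{\tau\circ d\circ\pi^{-1}}.\label{eqn:action}
\end{align}
The code is {\em symmetric} if (\ref{eqn:action}) preserves the entropy of every set of variables \cite{Tian15,Tian18}.

We call a code {\em separable} if there are matrices $P_k,E_k,D_k$ such that
\begin{align}
Z_k=(P_kW_n)_n,\qquad X_d=\sum_jE_jW_{d_j},\qquad D_kE_jv=\mathbf{1}[k=j]\,v\quad\text{for } v\in\ker P_k.\label{eqn:sep}
\end{align}
The last condition says that $D_kX_d-W_{d_k}$ can be computed from $Z_k$. The codes of \cite{MN,STD} are separable, as are all codes given by placement delivery arrays \cite{PDA}. Our first main result is the following.

\begin{theorem}\label{thm:sym}
There is an absolute constant $C$ with the following property. Given a separable code over $\F_q$ with parameters $(M,R,F)$, and an integer $s$ with $1\leq s<R\leq K$, there is a symmetric separable code with parameters
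\begin{align}
M'\leq M+\frac{2N}{s},\qquad R'=R,\qquad F'\leq K^{Cs}N^2F^2,
\end{align}
over a field of size $q'$ with $\log q'\leq\log q+O(K^2N\log 2N+\log F')$. If $N\geq K$, the given code may be any linear code with caches of the form $Z_k=(P_{k,n}W_n)_n$, with $N^4$ in place of $N^2$.
\end{theorem}

A placement is {\em linear} if each $Z_k$ is a linear function of the whole library; we write $U_k\subseteq(\F_q^F)^N$ for its kernel. We call it {\em equivariant} if $S_K$ acts linearly on each file in such a way that $\pi U_k=U_{\pi(k)}$ for all $\pi$ and $k$. In the second main result the delivery may be nonlinear, and the field may vary with $K$.

\begin{theorem}\label{thm:equi}
Fix $0<\mu<1$, and let $K\to\infty$ with $N\geq K$ and integers $0\leq t=o(K)$. Codes with equivariant linear placement and $M\leq\mu N$ must satisfy
\begin{align}
R\geq(1-\mu-o(1))\frac{K}{t+1}\qquad\text{whenever}\qquad F<\left(\frac{K}{2t+2}\right)^{t+1}.\label{eqn:outer}
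\end{align}
Conversely, for every $\epsilon>0$ and large $K$, there is a symmetric code with equivariant uncoded placement, $M\leq\mu N$, $R\leq(1-\mu+\epsilon)K/(t+1)$ and $F=O\big(\binom Kt\big)$.
\end{theorem}

Thus with equivariant linear placement and a fixed memory ratio, polynomial $F$ forces $R=\Omega(K)$, and bounded $R$ forces $F=2^{\Omega(K)}$. The two theorems can be compared as follows.

\begin{corollary}\label{cor}
Fix $0<\mu<1$ and $0<\alpha<1$, and consider codes with $N=K\to\infty$, $M\leq\mu N$ and $R\leq K^\alpha$. There are symmetric separable codes whose files have $K^{O(1/\mu)}$ bits. However, among codes with equivariant linear placement, and also among symmetric codes with uncoded placement, the least $F$ satisfies
\begin{align}
\log F=(1+o(1))(1-\mu)\,\alpha K^{1-\alpha}\log K.\label{eqn:logF}
\end{align}
\end{corollary}

\begin{proof}
By \cite[Theorem 3]{STD}, there is an integer $C_1$ such that for $K'=C_1^{2i}$ users and large $i$, a binary separable code exists with $F=K'$, $R\leq (K')^{\alpha/2}$ and $M/N\to0$. Take the least such $K'\geq K$ and delete the surplus users. Let $s=\lceil4/\mu\rceil$, pad the messages with zeros if $R\leq s$, and apply Theorem \ref{thm:sym}. For (\ref{eqn:logF}), apply the two parts of Theorem \ref{thm:equi} with $t\sim(1-\mu\mp2\epsilon)K^{1-\alpha}$ and let $\epsilon\to0$. Symmetric codes with uncoded placement are equivariant, as shown in the next section.
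\end{proof}

Theorems \ref{thm:sym} and \ref{thm:equi} are proved in Sections \ref{sec:masks} and \ref{sec:outer}, respectively.

\section{Two Kinds of Symmetry}
\label{sec:structure}

Equivariance arises in two familiar ways. First, suppose a linear placement with kernels $U_k$ is space shared over $S_K$ as in \cite{Tian15}. The new kernels are $\bigoplus_\sigma U_{\sigma(k)}$, and $\pi$ acts by moving segment $\sigma$ of each file to segment $\sigma\pi^{-1}$.

Second, suppose a symmetric code has uncoded placement. For a set $T$ of users, the entropy $H((Z_k)_{k\in T}\,|\,(W_i)_{i\neq n})$ counts the packets of $W_n$ stored by some user in $T$, and it depends on $T$ only through $|T|$. By inclusion--exclusion, so does the number of packets stored by exactly the users in $T$. Labeling these packets $(T,i)$ gives the action $(T,i)\mapsto(\pi(T),i)$. In this special case a bound like (\ref{eqn:outer}) can also be read from the converses of \cite{WTP,YMA18}; the content of Theorem \ref{thm:equi} is that linear coding in the placement does not help.

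If nonlinear codes are allowed, both kinds of symmetry are inexpensive, because the usual time-sharing variable can be drawn from the files themselves.

\begin{proposition}\label{prop}
Any code, linear or not, can be turned into a symmetric, generally nonlinear, code by adding $\log_2(N!K!)$ bits to each file and each cache, and $(K+1)\log_2(N!K!)$ bits to each message.
\end{proposition}

\begin{proof}
For $g\in\Gamma=S_K\times S_N$, let $(Z^g,X^g)$ be the relabeled code, in which a set $\mathcal S$ of variables has the entropy $H(g\mathcal S)$ of the original code \cite[Section 3]{Tian18}. Append an independent uniform tag $g_n\in\Gamma$ to file $n$, and let $g=g_0\cdots g_{N-1}$. User $k$ stores $(g,Z_k^g)$, and the server sends $(g,(g_{d_k})_k,X_d^g)$. Let $\mathcal S$ contain a cache or a message, and let $i$ files either belong to $\mathcal S$ or be requested in one of its messages. Its new entropy is
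\begin{align*}
\min(i+1,N)\log|\Gamma|+\frac1{|\Gamma|}\sum_{g\in\Gamma}H(g\mathcal S),
\end{align*}
which is invariant under $\Gamma$. The entropies of sets of files are clearly invariant as well.
\end{proof}

Multiplying the last tag on the right by $(\pi^{-1},\mathrm{id})$ carries the cache of user $k$ to that of user $\pi(k)$, up to a bijection. Applied to the code of \cite{STD} with packets of $K^3$ bits, the proposition therefore shows that linearity cannot be dropped from Theorem \ref{thm:equi}.

\section{From Generic Masks to Symmetric Entropies}
\label{sec:masks}

The idea behind Theorem \ref{thm:sym} is to hide the structure of each $E_j$ under a generic mask, of which user $k$ stores only the part seen by $D_k$. This resembles the use of cached keys for secure delivery \cite{STC}, except that our masks are functions of the files. The masks must be few enough to be stored, and yet behave like fully generic matrices in every joint entropy. We first show that this is possible.

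From now on $\F$ is the algebraic closure of $\F_q$, and ``generic'' means in a nonempty Zariski open set. For a tuple $L=(L_j)$ of $m\times\nu$ matrices and a subspace $S\subseteq\F^\nu$, write $LS=\sum_jL_jS$ and $\kappa(S)=\dim S\,(\nu-\dim S)$, and define
\begin{align}
\rho_L(u,v)\triangleq\min_{S}\big\{u(\nu-\dim S)+v\dim LS\big\}.
\end{align}
For any $v\times u$ matrices $B_j$, the matrix $\sum_jL_j\otimes B_j$ maps $S\otimes\F^u$ into $LS\otimes\F^v$, and hence
\begin{align}
\rank\sum_jL_j\otimes B_j\leq\rho_L(u,v).\label{eqn:easy}
\end{align}
The quantity $\rho_L$ is a weighted noncommutative rank, and fully generic blocks of suitable polynomial size are known to attain it \cite{DM}. We need equality for a much smaller family of blocks. The first lemma is a dimension count in the manner of \cite{CB}.

\begin{lemma}\label{lem:count}
For generic $v\times u$ matrices $B_j$, every subspace $S\subseteq\F^\nu$ has a subspace $S'$ such that the rank of $\sum_jL_j\otimes B_j$ on $S\otimes\F^u$ is at least
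\begin{align*}
u(\dim S-\dim S')+v\dim LS'-\kappa(S').
\end{align*}
\end{lemma}

\begin{proof}
The support of $w\in\F^\nu\otimes\F^u$ is the least $S'$ with $w\in S'\otimes\F^u$. Let $\Sigma_{i,i'}$ be the constructible set of $w$ whose support has $\dim S'=i$ and $\dim LS'=i'$. Its dimension is at most $i(\nu-i)+ui$.

Write $w\in\Sigma_{i,i'}$ as $\sum_{l=1}^ix_l\otimes z_l$, where the $x_l$ are a basis of $S'$ and the $z_l$ are independent. The vectors $B_jz_l$ can be prescribed freely, so the linear map $(B_j)\mapsto(\sum_jL_j\otimes B_j)w$ is onto $LS'\otimes\F^v$. The tuples that annihilate $w$ thus have codimension $vi'$. By the fiber dimension theorem, for generic $(B_j)$ the kernel meets each $\Sigma_{i,i'}$ in a set which is empty or has dimension at most $i(\nu-i)+ui-vi'$. The kernel within $S\otimes\F^u$ is covered by these finitely many sets, so one of them meets it in full dimension. Take $S'$ to be the support of a point in that intersection.
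\end{proof}

\begin{lemma}\label{lem:mask}
Let $u,y,b,c$ be positive integers such that $c$ divides $u$ and $b$, $yc>u$, and $c\geq(y+1)\nu^2$. For generic $y\times u$ matrices $G_1,\ldots,G_c$ and vectors $a_{j,i}\in\F^b$,
\begin{align}
\rank\sum_jL_j\otimes\Big(\sum_{i=1}^ca_{j,i}\otimes G_i\Big)=\rho_L(u,yb).
\end{align}
\end{lemma}

\begin{proof}
Write $\rho=\rho_L(u,yb)$. By (\ref{eqn:easy}) and semicontinuity, it suffices to find one choice of rank at least $\rho$. We use induction on $m+\nu$, the case $m\nu=0$ being trivial. Give a pair of subspaces $(S,Q)$ with $LS\subseteq Q\subseteq\F^m$ the cost $u(\nu-\dim S)+yb\dim Q$. All costs are multiples of $c$, and the least is $\rho$.

Suppose a pair other than $(0,0)$ and $(\F^\nu,\F^m)$ has cost $\rho$. Then $L$ is block triangular, with smaller diagonal blocks $S\to Q$ and $\F^\nu/S\to\F^m/Q$. The pairs of these blocks correspond to the pairs of $L$ below and above $(S,Q)$, so by minimality their least costs are $yb\dim Q$ and $u(\nu-\dim S)$. A generic choice attains both by induction, and the two add up to $\rho$.

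Otherwise all pairs except those two cost at least $\rho+c$. Choose the $b\times c$ matrices $A_j=(a_{j,1},\ldots,a_{j,c})$ as in Lemma \ref{lem:count} for $L$. Put $L'_i=\sum_jL_j\otimes a_{j,i}$, and then choose the $G_i$ as in Lemma \ref{lem:count} for $L'$. For some $S'\subseteq S\subseteq\F^\nu$ we have
\begin{align}
\rank\sum_iL_i'\otimes G_i&\stackrel{(a)}{\geq}u(\nu-\dim S)+y\dim L'S-\kappa(S)\nonumber\\
&\stackrel{(b)}{\geq}u(\nu-\dim S)+yc(\dim S-\dim S')+yb\dim LS'-y\kappa(S')-\kappa(S)\nonumber\\
&=\mathrm{cost}(S',LS')+(yc-u)(\dim S-\dim S')-y\kappa(S')-\kappa(S),
\end{align}
where (a) is Lemma \ref{lem:count} for $L'$ on the whole space, and (b) is Lemma \ref{lem:count} for $L$, because $L'S$ is the image of $S\otimes\F^c$ under $\sum_jL_j\otimes A_j$. If $S'=S$ is $0$ or $\F^\nu$, the two $\kappa$ terms vanish. In every other case the first two terms add up to at least $\rho+c$, while $y\kappa(S')+\kappa(S)\leq(y+1)\nu^2\leq c$.
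\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
{\em Step 1: balancing small sets of users.} Kuperberg, Lovett and Peled \cite[Theorem 1.6]{KLP} proved that for $s\leq K$ there is a set $\Pi\subseteq S_K$ of size at most $(C_0K)^{C_0s}$, with $C_0$ absolute, whose uniformly random element maps any $s$-tuple of distinct users to a uniformly random such tuple. We space share the given code over $\Pi$, {\em i.e.}, replace $P_k$ by $\bigoplus_{\pi\in\Pi}P_{\pi(k)}$, and likewise $E_k$ and $D_k$. The files now have $f=|\Pi|F$ packets and the messages have $r=Rf$. For $|T|\leq s$, the dimensions
\begin{align*}
p_T=\dim\bigcap_{k\in T}\ker P_k,\qquad y_T=\dim Y_T,\quad\text{where }Y_T=\bigcap_{k\in T}\ker D_k\subseteq\F^r,
\end{align*}
depend only on $|T|$.

{\em Step 2: the new code.} Let $c=(r+1)N^2$ and $b=sc$. A new file lies in $V=\F^b\otimes\F^f$, so that $F'=bf\leq2K^2N^2|\Pi|^2F^2$, as required. The parameters of the code are vectors $a_{j,i}\in\F^b$ and linear maps $G_i:V\to\F^r$ for $1\leq i\leq c$, together with linear maps $H_k:V\to\F^{cf}$. Define
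\begin{align}
\hat E_j=I_b\otimes E_j+\sum_{i=1}^ca_{j,i}\otimes G_i,\qquad
\hat P_k=\big(I_b\otimes P_k;\ D_kG_1;\ldots;D_kG_c;\ H_k\big),\qquad \hat D_k=I_b\otimes D_k,
\end{align}
where the blocks of $\hat P_k$ are stacked. Since every $D_kG_i$ vanishes on $\ker\hat P_k$, condition (\ref{eqn:sep}) holds for all values of the parameters. The rate is $br/F'=R$. The $2cf$ added rows of $\hat P_k$ raise the memory by at most $2N/s$.

{\em Step 3: the generic ranks.} Consider a set of variables, consisting of the files in $A$, the caches in $T$ and the messages for the demands in $\mathcal D$. We compute the generic rank of its stacked encoding matrix. The space $V_T=\bigcap_{k\in T}\ker\hat P_k$ generically has dimension
\begin{align}
u_T=c\cdot\max\{0,\ sp_T-(r-y_T)-|T|f\}.\label{eqn:u}
\end{align}
This is zero for $|T|\geq s$, so $u_T$ depends only on $|T|$ for all $T$. If $u_T=0$, the rank is $NF'$. Assume now that $u_T>0$, so that $|T|<s$. Since $r>sf\geq sp_T$, we have $y_Tc>u_T$.

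Let $\mathcal N$ be the set of files that are neither in $A$ nor of the form $d_k$ with $k\in T$, $d\in\mathcal D$. By decodability, the kernel of the stacked matrix consists of the libraries $(w_n)$ with
\begin{align*}
w_n=0\ \ (n\notin\mathcal N),\qquad w_n\in V_T\ \ (n\in\mathcal N),\qquad\sum_j\hat E_jw_{d_j}=0\ \ (d\in\mathcal D).
\end{align*}
Let $L_j$ be the $\mathcal D\times\mathcal N$ matrix with entries $\mathbf 1[d_j=n]$; it is zero for $j\in T$. For $j\notin T$, both $I_b\otimes E_j$ and the mask map $V_T$ into $\F^b\otimes Y_T$. The kernel is therefore that of
\begin{align*}
\Phi=\sum_{j\notin T}L_j\otimes\hat E_j:\ \F^{\mathcal N}\otimes V_T\to\F^{\mathcal D}\otimes\F^b\otimes Y_T.
\end{align*}
Whenever $\dim V_T=u_T$, inequality (\ref{eqn:easy}) gives $\rank\Phi\leq\rho_L(u_T,y_Tb)$.

To attain this value, write $\F^r=Y_T\oplus Y'$. The space $V_T$ depends only on the $H_k$ and the $Y'$-components of the $G_i$. Fix these so that $\dim V_T=u_T$. The restrictions $G_i:V_T\to Y_T$ are then still arbitrary, and by Lemma \ref{lem:mask} they and the $a_{j,i}$ can be chosen so that the mask part of $\Phi$ has rank $\rho_L(u_T,y_Tb)$. Now multiply all $a_{j,i}$ by a scalar $x$. A nonzero minor of the mask part is the leading coefficient in $x$ of the same minor of $\Phi$, so $\Phi$ has this rank for all but finitely many $x$. The generic rank of the stacked matrix is thus
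\begin{align}
NF'-|\mathcal N|u_T+\rho_L(u_T,y_Tb).\label{eqn:entropy}
\end{align}
The relabeling (\ref{eqn:action}) preserves $|T|$ and $|\mathcal N|$. It only reorders the matrices $L_j$ and permutes their rows and columns simultaneously, so (\ref{eqn:entropy}) is invariant. For example, (\ref{eqn:entropy}) equals $\min(i,R)F'$ for a single message whose demand has $i$ distinct entries.

{\em Step 4: a finite field.} The message $X_d$ is linear in the indicator vector of $\{(j,d_j)\}$, which has length $KN$. Any $\mathcal D$ therefore has a subset of at most $KN$ demands whose messages determine the others, for all values of the parameters. For each triple $(A,T,\mathcal D)$ with $|\mathcal D|\leq KN$, choose a minor that witnesses the generic rank. Their product is a nonzero polynomial over $\F_q$ of degree at most $2NF'\cdot2^{N+K}(N^K+1)^{KN}$. It is nonzero at some point over any extension $\F_{q'}$ whose size exceeds this degree, and the least such $q'$ obeys the stated bound. At that point every joint entropy equals the generic rank, and the code is symmetric.

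{\em Step 5: reduction to separable codes.} Finally, let $N\geq K$ and let a linear code have $Z_k=(P_{k,n}W_n)_n$. For $i\in\mathbb Z_N$ consider the demand $d_j=j+i$, whose entries are distinct. With the unrequested files set to zero, its message is $\sum_jE^i_jW_{j+i}$. Let $D_k^i$ be the matrix that the linear decoder of user $k$ applies to this message. Taking $W_{j+i}=v\in\ker P_{k,j+i}$ and all other files zero shows that $D_k^iE_j^iv=\mathbf 1[k=j]v$. On files $v=(v^0,\ldots,v^{N-1})$ of $NF$ packets, put $P_k=\bigoplus_nP_{k,n}$ and $E_jv=(E_j^iv^{j+i})_i$, and let $D_k$ apply $D_k^i$ to block $i$ and write the result in position $k+i$. This is a separable code with the same $(M,R)$.
\end{proof}

\section{From Group Actions to the Outer Bound}
\label{sec:outer}

The argument rests on the principle that in a small representation of $S_K$, each basic object involves only a few users. This principle is familiar from \cite{James}, and from the lower bounds for symmetric linear programs in \cite{Yannakakis}. We use an elementary form which holds in every characteristic. Throughout, the hypotheses of (\ref{eqn:outer}) are in force, $p$ is the characteristic, and scalars are extended to $\F$, which changes no dimension.

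\begin{lemma}\label{lem:weights}
Fix an odd prime $\ell$, let $m=\lfloor(K-1)/\ell\rfloor$, and let $\gamma_i$ be an $\ell$-cycle on the users $(i-1)\ell+1,\ldots,i\ell$, for $1\leq i\leq m$. If $K$ is large and $p\neq\ell$, then each file has a basis of common eigenvectors of the $\gamma_i$, each of which is fixed by all but at most $t$ of them.
\end{lemma}

\begin{proof}
The $\gamma_i$ commute and have order $\ell\neq p$, so they are simultaneously diagonalizable. Conjugation in $S_K$ can permute them, and can replace any one of them by any nontrivial power. Hence if one tuple of eigenvalues with exactly $j$ entries different from $1$ occurs in a file, then all such tuples occur. As $m(\ell-1)\geq K/2$ for large $K$,
\begin{align*}
F\geq\binom mj(\ell-1)^j\geq\max\Big\{\Big(\frac K{2j}\Big)^j,\ 2^j\Big\}.
\end{align*}
The first term increases for $j\leq K/(2e)$, which excludes $t<j\leq K/(2e)$. The second excludes larger $j$, because $\log F=o(K)$.
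\end{proof}

Apply the lemma to a prime $\ell_0\in\{3,5\}$ other than $p$. In the library, the fixed spaces of its at least $K/6$ cycles have codimensions adding up to at most $tNF$. All $\ell_0$-cycles are conjugate, so
\begin{align}
\text{the fixed space of any $\ell_0$-cycle has codimension at most }6tNF/K.\label{eqn:link}
\end{align}

To account for coding across files, let $(n_1,\ldots,n_N)$ be a uniformly random ordering of the files. For a subspace $U$ of the library, define
\begin{align}
\phi_U(a)\triangleq\frac1F\,\mathbb E\dim\{w_{n_a}:\ w\in U,\ w_{n_1}=\cdots=w_{n_{a-1}}=0\},
\end{align}
with $\phi_U(a)=0$ for $a>N$. It lies in $[0,1]$, is nondecreasing in $U$, is nonincreasing in $a$ by exchangeability, and satisfies $\sum_a\phi_U(a)=\dim U/F$. For $A<K$, let user $a$ request file $n_a$, $1\leq a\leq A$. A standard argument (see, {\em e.g.}, \cite{YMA19}) gives
\begin{align*}
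H(X_d)&\geq\sum_{a=1}^AI(X_d;W_{n_a}|W_{n_1},\ldots,W_{n_{a-1}},Z_1,\ldots,Z_a)\\
&=\sum_{a=1}^AH(W_{n_a}|W_{n_1},\ldots,W_{n_{a-1}},Z_1,\ldots,Z_a),
\end{align*}
by the chain rule and decodability. Averaging over the ordering, we obtain for any delivery
\begin{align}
R\geq\sum_{a=1}^A\phi_{U_1\cap\cdots\cap U_a}(a).\label{eqn:rate}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:equi}]
Fix $x\geq1$ and $0<\delta<1-\mu$. Fix also two primes larger than $12x/\delta^2$, and let $\ell$ be one of them other than $p$. With $m$ and $\gamma_i$ as in Lemma \ref{lem:weights}, put
\begin{align*}
J=\min\Big\{m,\Big\lceil\frac{xm}{t+1}\Big\rceil\Big\},\qquad A=\ell J,\qquad\theta_j=\binom{m-j}{t}\Big/\binom mt.
\end{align*}
For large $K$ we have $t<m$ and $6tJ/K\leq6x/\ell+6t/K\leq\delta^2$.

For $j\leq J$, let $U^{(j)}$ be the subspace of $U_0$ fixed by $\gamma_1,\ldots,\gamma_j$. The cycles fix user $0$, so $U_0$ is the direct sum of its common eigenspaces. Since the group acts on each file separately, $\phi$ is additive over this sum, and is unchanged when a permutation is applied to a subspace. We may thus replace the first $j$ cycles by $j$ random ones without changing $\phi_{U^{(j)}}$. By Lemma \ref{lem:weights}, each eigenspace is then fixed with probability at least $\theta_j$, and hence
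\begin{align}
\phi_{U^{(j)}}(a)\geq\theta_j\,\phi_{U_0}(a)\qquad\text{for all }a.\label{eqn:theta}
\end{align}

For each $i\leq j$, choose an $\ell_0$-cycle $\beta_i$ with $\beta_i(0)=i\ell$, and let $\tilde U^{(j)}$ be the subspace of $U^{(j)}$ fixed by $\beta_1,\ldots,\beta_j$. By (\ref{eqn:link}), it has codimension at most $\delta^2NF$ in $U^{(j)}$. Its vectors lie in $U_0$ and are fixed by permutations carrying $0$ to each of $1,\ldots,j\ell$. Therefore
\begin{align}
\tilde U^{(j)}\subseteq U_1\cap\cdots\cap U_{j\ell}.\label{eqn:inside}
\end{align}
Let $h=\lceil\delta N\rceil$ and $\psi(a)=\frac1h\sum_{i=0}^{h-1}\phi_{U_0}(a+i)$. For $a\leq A$ and $j=\lceil a/\ell\rceil$, we have
\begin{align}
\phi_{U_1\cap\cdots\cap U_a}(a)&\stackrel{(a)}{\geq}\frac1h\sum_{i=0}^{h-1}\phi_{\tilde U^{(j)}}(a+i)\nonumber\\
&\stackrel{(b)}{\geq}\frac1h\sum_{i=0}^{h-1}\phi_{U^{(j)}}(a+i)-\frac{\delta^2N}h\nonumber\\
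&\stackrel{(s)}{\geq}\theta_j\psi(a)-\delta,\label{eqn:chain}
\end{align}
where (a) follows from (\ref{eqn:inside}) and monotonicity, (b) holds because $\phi_{U^{(j)}}-\phi_{\tilde U^{(j)}}$ is nonnegative with sum at most $\delta^2N$, and (s) is the symmetry bound (\ref{eqn:theta}).

The function $\psi$ is nonincreasing, and $\sum_{a=1}^N\psi(a)\geq N-M-(h-1)\geq(1-\mu-\delta)N$. As $A\leq N$, its mean over $1,\ldots,A$ is at least $1-\mu-\delta$. The sequence $\theta_j$ is also nonincreasing, so (\ref{eqn:rate}), (\ref{eqn:chain}) and Chebyshev's sum inequality give
\begin{align*}
R&\geq(1-\mu-\delta)\,\ell\sum_{j=1}^J\theta_j-\delta\ell J\\
&=(1-\mu-\delta)\frac{\ell(m-t)}{t+1}\left(1-\binom{m-J}{t+1}\Big/\binom m{t+1}\right)-\delta\ell J\\
&\geq\big[(1-\mu-\delta)(1-e^{-x})-\delta x-o(1)\big]\frac K{t+1}.
\end{align*}
In the last step the ratio of binomial coefficients is at most $(1-J/m)^{t+1}\leq e^{-x}$. Letting $\delta\to0$ and then $x\to\infty$ proves (\ref{eqn:outer}).

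For the second part, fix a rational $\lambda<1$ with $1-\mu<\lambda<1-\mu+\epsilon$. All users store the same fraction $1-\lambda$ of each file, and the scheme of \cite{MN} with parameter $t$ is used on the rest. The memory ratio $1-\lambda+\lambda t/K$ is at most $\mu$ for large $K$, the rate is $\lambda(K-t)/(t+1)$, and $F$ is $\binom Kt$ times the denominator of $\lambda$. Relabeling users or files only permutes packets, so the code is symmetric and its placement is equivariant.
\end{proof}

\section{Conclusion}

The factorial growth of the file size under space sharing is not a necessary price of symmetric entropies. Proposition \ref{prop} avoids it for all codes by giving up linearity, and Theorem \ref{thm:sym} avoids it within the class of separable codes by adding memory. On the other hand, at a fixed memory ratio and $N\geq K$, a search restricted to equivariant linear placements, or to symmetric codes with uncoded placement, misses every code with polynomial $F$ and rate $o(K)$.

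The additional memory in Theorem \ref{thm:sym} is at best about $2N/R$, which is not negligible when the rate is bounded. We do not know whether it can be removed while keeping the code linear and short, or whether the theorem extends to linear codes whose caches mix files.

\end{document}
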